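\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Unknown Supports in Safe Reinforcement Learning\\ Under Instantaneous Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To avoid unsafe states in a linear mixture Markov decision process (MDP), the algorithm of Shi, Liang and Shroff must be told the support of every transition. Without this knowledge, any algorithm with small regret will sometimes violate the constraint. We determine how often, up to an absolute constant. Let $d$ be the feature dimension, $H$ the episode length and $K\ge\mathrm{poly}(d,H)$ the number of episodes. When safety values are observed exactly, the minimax number of failed episodes is
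\[
\Theta\big(dH\,(d+\log(1/p))\log K\big),
\]
where $p\in[1/K,\,1/(400H\log K)]$ is the probability with which the regret guarantee may fail. Our algorithm attains this number together with regret $\tilde O(dH^{3/2}\sqrt K)$ against the best almost surely safe policy, which is the optimal regret even without constraints. It needs no star convexity, Lipschitz condition, safety margin or lower bound on positive transition probabilities. If one safe policy is known, the failure bound holds with probability one. We also treat noisy safety values, and we show that linear MDPs with unsafe states can be learned with $\tilde O(d^3H)$ failures and square-root regret.
\end{abstract}

\section{Introduction}

Under instantaneous hard constraints, a reinforcement learning (RL) agent must keep a safety value below a threshold at every step. When some states are unsafe, checking the current action is not enough. The agent must also stay out of every state from which a later violation cannot be ruled out. Safety therefore depends on which transitions have positive probability, however small that probability is.

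Shi, Liang and Shroff~\cite{shi} formulated this problem for linear mixture MDPs and proposed an algorithm that avoids all violations with high probability. Their learner is given a safe seed policy and the support of every transition, and their analysis assumes star convexity and a Lipschitz condition. They argue that the supports cannot be withheld, because no safe algorithm would then have sublinear regret.

Knowing the supports means knowing in advance every accident that each action can cause. For a robot or a vehicle, this is a large part of what has to be learned. Some failures are then unavoidable, and their number becomes the natural measure of safety. In a tabular MDP, one can pay one failure for each newly discovered transition~\cite{xiong}. With function approximation this gives no useful bound, since transitions need never repeat. Estimating probabilities to the usual accuracy $K^{-1/2}$ leaves room for $\sqrt K$ failures.

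This leads to the question that we study: \emph{when the supports are unknown and the state space is arbitrarily large, how many failures does it take to compete with the best policy that never fails?}

\subsection{Our Contributions}

We answer this question up to an absolute constant for linear mixture MDPs with exactly observed safety values. Our algorithm, Value Iteration with Halved Evidence (VIHE), fails in
\[
O\Big(dH\Big(d+\log\frac{H\log K}{p}\Big)\log K\Big)
\]
episodes (Theorem~\ref{thm:fail}). Its regret is $\tilde O(dH^{3/2}\sqrt K)$ (Theorem~\ref{thm:regret}), which matches the unconstrained lower bound of~\cite{zhou} up to logarithms. For comparison, the regret reported in~\cite{shi}, with known supports and no failures, is $\tilde O(d^{3/2}H^3\sqrt K/\Delta_c)$ for a safety margin $\Delta_c$.

Both terms of the failure rate are necessary (Theorem~\ref{thm:lower}). Even an expected regret of $HK/200$ forces $\Omega(d^2H\log K)$ failures. A regret guarantee with confidence $1-p$ forces $\Omega(dH\log(1/p)\log K)$ failures. In particular, the price of expected regret $K^{3/4}$ is $\Theta(dH(d+\log K)\log K)$, so a squared logarithm is unavoidable. Finally, we treat linear MDPs, which~\cite{shi} set aside as unsuitable for unsafe states. There we obtain $\tilde O(d^3H)$ failures with square-root regret (Theorem~\ref{thm:linear}).

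The algorithms rest on three ideas. \textbf{Idea I:} \emph{optimistic supports.} An action is kept while some plausible parameter gives probability exactly zero to all of its bad successors. A transition to such a successor then refutes a plausible parameter, and we call it a \emph{surprise}. \textbf{Idea II:} \emph{halving the evidence.} The usual likelihood radius $d\log K$ costs an extra logarithm in the number of surprises. We halve the accumulated log-likelihood whenever the posterior has contracted enough. This reduces the radius to $O(d+\log(H\log K/p))$. \textbf{Idea III:} \emph{a new estimator for each new set of dead ends.} In a linear MDP the kernel cannot be estimated as a whole, so we only estimate the probability of entering the dead ends found so far.

The analysis meets two difficulties. \textbf{Difficulty I:} \emph{a surprise can have arbitrarily small probability.} We normalize each observation by its largest plausible probability, which yields a bound on every sample path. \textbf{Difficulty II:} \emph{each dead end changes the problem at all earlier steps.} Paying for each change separately would be exponential in $H$. A volume argument shows that only $O(d\log K)$ changes per step matter.

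\subsection{Related Work}

\textbf{Instantaneous constraints with function approximation:} Amani et al.~\cite{amani} and Roknilamouki et al.~\cite{rokni} avoid all violations in linear MDPs when a safe action is known at every state. Wei et al.~\cite{wei} only assume that such an action exists, and bound the total size of the violations by $\tilde O(\sqrt K)$ under noisy feedback. These models have no dead ends. An almost sure constraint can also be written as an expected-cost constraint with budget zero, for which no policy is strictly feasible. For linear MDPs without strict feasibility, \cite{strong} bounds both regret and violation by $\tilde O(d^{5/2}H^2\sqrt K)$. For almost sure constraints, Theorem~\ref{thm:linear} makes the violation polylogarithmic in $K$, with a larger polynomial factor in the regret.

\textbf{Unknown supports in tabular MDPs:} Castellano et al.~\cite{cast} identify all unsafe state-action pairs in finite expected time. Xiong et al.~\cite{xiong} and Zuo et al.~\cite{zuo} are closest to our setting. They run a backward safety recursion on the successors observed so far, and pay $|\cS|^2|\cA|H^2$ in violation for discovering the supports. Idea I is the parametric version of their recursion. We know of no earlier bound for this problem that is both polylogarithmic in $K$ and independent of $|\cS|$ and $|\cA|$.

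\textbf{Likelihood methods:} Log-loss and Hellinger distance yield small-loss and variance-dependent bounds in unconstrained RL~\cite{wangdist,wangmb,bakh}. Our regret proof follows the mean-to-variance approach of~\cite{wangmb}. The shrinking argument for a uniform prior comes from universal portfolios~\cite{blum}, and was applied to confidence sequences in~\cite{lee}. For ordinary least squares with adaptive designs, a squared radius of order $d\log K$ is necessary~\cite{latt}. Our smaller radius concerns a discounted likelihood, so there is no conflict. Lemma~\ref{lem:rank} is a matrix form of the elliptical potential and eluder arguments~\cite{abbasi,russo}.

\section{Problem Formulation}

\subsection{Episodic MDP with Unknown Supports}

We use the model of~\cite{shi}, but withhold the supports. The state space $\cS$ and action space $\cA$ are finite and arbitrarily large. Their sizes enter none of our bounds. There are $K\ge2$ episodes, each starting at $s_1$ and making $H$ transitions. The rewards $r_h(s,a)\in[0,1]$ are known. For a known feature map $\phi:\cS\times\cA\times\cS\to\R^d$, the transition probabilities and safety values are
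\[
P_h(s'|s,a)=\ip{\mu_h^*}{\phi(s,a,s')},\qquad c_h(s,a,s')=\ip{\gamma_h^*}{\phi(s,a,s')},
\]
where $\mu_h^*$ and $\gamma_h^*$ are unknown and have norm at most a known $L$. At step $h$ of episode $k$, the learner sees the next state and the safety value plus conditionally zero-mean $\sigma$-subGaussian noise. The constraint is
\begin{equation}\label{eq:con}
c_h(s_h^k,a_h^k,s_{h+1}^k)\le\bar c ,
\end{equation}
for a known threshold $\bar c$. We write $\phi_h^k=\phi(s_h^k,a_h^k,s_{h+1}^k)$, $P_\theta(s'|s,a)=\ip{\theta}{\phi(s,a,s')}$ and $P_\theta V(s,a)=\sum_{s'}P_\theta(s'|s,a)V(s')$. Let $\Theta$ be the set of $\theta$ with $\|\theta\|_2\le L$ for which $P_\theta$ is a transition kernel. This set is known, compact and convex.

\subsection{Safe Policies and Performance Metrics}

A deterministic policy is \emph{safe} if it satisfies~\eqref{eq:con} at all steps with probability one. We assume that a safe policy exists. A safe policy known to the learner, if there is one, is called a \emph{seed}. Let $V_h^\pi$ be the value function of $\pi$, and let $V^*$ be the largest value $V_1^\pi(s_1)$ of a safe policy.

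The learner chooses a deterministic policy $\pi^k$, possibly at random, before episode $k$. The episode is a \emph{failure} if~\eqref{eq:con} is violated in it. We measure
\[
F=\#\{k\le K:\text{episode $k$ is a failure}\},\qquad R=\sum_{k=1}^K\big(V^*-V_1^{\pi^k}(s_1)\big)_+ .
\]
As in~\cite{efroni}, the positive part gives no credit for rewards gained by unsafe behavior. When all $\pi^k$ are safe, $R$ is the regret of~\cite{shi}.

Our sharp results on $F$ concern $\sigma=0$. When $\sigma>0$, a safety value of $\bar c$ cannot be distinguished from one slightly above $\bar c$, so we count the episodes that exceed the threshold by more than some $\epsilon>0$.

\section{An Algorithm with Optimally Few Failures}\label{sec:alg}

Given $p\in(0,1)$, set $\delta=p/(4H)$ and
\begin{equation}\label{eq:par}
\iota=1+\log(K+1),\quad \beta=8d+2\log\frac{2\iota}{\delta},\quad \beta'=2d\iota+2\log\frac1\delta,\quad N=180\beta d\iota .
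\end{equation}
For each step $h$, VIHE keeps confidence sets $\cC_h^k\subseteq\Theta$ for $\mu_h^*$ and $\Gamma_h^k$ for $\gamma_h^*$.

\begin{algorithm}[ht]
\caption{Value Iteration with Halved Evidence (VIHE)}
\begin{algorithmic}
\FOR{$k=1$ {\bfseries to} $K$}
\STATE \textit{Step-1:} Form $\Gamma_h^k$ and the sets $\cC_h^k$ in~\eqref{eq:C}, for all $h$.
\STATE \textit{Step-2:} For $h=H,\dots,1$, compute $\cA_h^k(\cdot)$ and $\cS_h^k$ by~\eqref{eq:adm}.
\STATE \textit{Step-3:} If some $\cC_h^k$ is empty or $s_1\notin\cS_1^k$, \emph{stop}: use the seed (or any policy, if there is no seed) in this and all later episodes.
\STATE \textit{Step-4:} For $h=H,\dots,1$, compute $V_h^k$ and $\pi^k(\cdot,h)$ from~\eqref{eq:Q}.
\STATE \textit{Step-5:} Run $\pi^k$, and pass $\phi_h^k$ to the estimator~\eqref{eq:halve} of step $h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The set $\Gamma_h^k$ is standard. If $\sigma=0$, it contains all $\gamma$ that agree with the safety values seen at step $h$. If $\sigma>0$, let $\Lambda_h^k=(\sigma/L)^2\mathbf I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$, let $\hat\gamma_h^k$ be the corresponding ridge estimate, and put
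\[
\Gamma_h^k=\{\gamma:\|\gamma-\hat\gamma_h^k\|_{\Lambda_h^k}\le\sigma\alpha\},\quad
\alpha=1+\sqrt{d\chi+2\log(1/\delta)},\quad
\chi=\log\Big(1+\frac{KL^2\max\|\phi\|_2^2}{\sigma^2}\Big).
\]
By the self-normalized bound of~\cite[Theorem 2]{abbasi}, for each $h$ these sets contain $\gamma_h^*$ for all $k$ with probability at least $1-\delta$.

\textbf{Idea I: Optimistic supports.} Starting from $\cS_{H+1}^k=\cS$, define the bad successors of $(s,a)$ by
\[
\cB_h^k(s,a)=\big\{s':\ s'\notin\cS_{h+1}^k,\ \text{ or }\ \ip{\gamma}{\phi(s,a,s')}>\bar c\text{ for all }\gamma\in\Gamma_h^k\big\}.
\]
The \emph{admissible} actions, and the states that have one, are
\begin{equation}\label{eq:adm}
\cA_h^k(s)=\big\{a:\ P_\theta(\cB_h^k(s,a)|s,a)=0\text{ for some }\theta\in\cC_h^k\big\},\qquad
\cS_h^k=\{s:\cA_h^k(s)\ne\emptyset\}.
\end{equation}
With $V_{H+1}^k=0$, let
\begin{equation}\label{eq:Q}
Q_h^k(s,a)=r_h(s,a)+\max_{\theta\in\cC_h^k}P_\theta V_{h+1}^k(s,a).
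\end{equation}
The action $\pi^k(s,h)$ maximizes $Q_h^k(s,\cdot)$ over $\cA_h^k(s)$, or over $\cA$ if $\cA_h^k(s)$ is empty. The maximum is $V_h^k(s)$, and it lies in $[0,H]$.

\textbf{Idea II: Halving the evidence.} Each step has its own copy of the following estimator. Its inputs $x_1,\dots,x_K\in\R^d$ are such that each $\ip{\cdot}{x_k}$ is nonnegative and not identically zero on $\Theta$. Let $\nu$ be the uniform probability measure on $\Theta$, relative to its affine hull. For a loss $\ell$ on $\Theta$, put
\[
\bar\ell=\ell-\min_\Theta\ell,\qquad I(\ell)=-\log\int e^{-\bar\ell}\,d\nu .
\]
Thus $I(\ell)$ is the logarithm of the peak of the posterior density proportional to $e^{-\ell}$. Start with $\ell_1=0$ and a reference level $I_0=0$. On input $x_k$, set
\begin{equation}\label{eq:halve}
\ell_k^+(\theta)=\ell_k(\theta)-\log\ip{\theta}{x_k},\qquad
\ell_{k+1}=\begin{cases}\ell_k^+/2&\text{if }I(\ell_k^+)>I_0+2d,\\ \ell_k^+&\text{otherwise.}\end{cases}
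\end{equation}
After a halving, reset $I_0$ to $I(\ell_{k+1})$. The estimator outputs the posterior mean $\hat\theta^k$ under $\ell_k$, and the set
\[
\Theta^k=\{\theta\in\Theta:\ \bar\ell_\tau(\theta)\le\beta\text{ for all }\tau\le k\}.
\]
The copy for step $h$ receives $x_k=\phi_h^k$ and outputs $\hat\theta_h^k$ and $\Theta_h^k$. The set $\Theta_h^k$ controls the failures. To control the regret, we add one convex constraint:
\begin{equation}\label{eq:C}
\cC_h^k=\Big\{\theta\in\Theta_h^k:\ \sum_{\tau<k}\Hel_h^\tau(\theta,\hat\theta_h^\tau)\le\beta'\Big\},
\end{equation}
where $\Hel_h^\tau(\theta,\theta')=\sum_{s'}\big(\sqrt{P_\theta(s'|s_h^\tau,a_h^\tau)}-\sqrt{P_{\theta'}(s'|s_h^\tau,a_h^\tau)}\big)^2$. The sets $\cC_h^k$ are compact and decrease with $k$.

\textbf{Idea III: A new estimator for each new set of dead ends.} This idea is only needed for linear MDPs~\cite{jin}. There, for a known map $\varphi:\cS\times\cA\to\R^d$,
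\[
P_h(s'|s,a)=\ip{m_h(s')}{\varphi(s,a)},\qquad r_h(s,a)=\ip{w_h}{\varphi(s,a)},
\]
with $\|\varphi\|_2\le1$, $\|w_h\|_2\le\sqrt d$ and $\|\sum_{s'}|m_h(s')|\|_2\le\sqrt d$, the absolute value being entrywise. The maps $m_h$ are unknown. In this model, a violation is a transition into a known set $\mathcal X$ of unsafe states. The learner does not know which actions and other states can lead to $\mathcal X$.

For a fixed set $\cB\subseteq\cS$, we learn $P_h(\cB|s,a)$ with the estimator~\eqref{eq:halve} in dimension $d+1$. Its parameter set is
\[
\big\{(\theta,1):\ \|\theta\|_2\le\sqrt d,\ \ 0\le\ip{\theta}{\varphi(s,a)}\le1\text{ for all }(s,a)\big\}.
\]
Its input is $(\varphi(s_h^k,a_h^k),0)$ if $s_{h+1}^k\in\cB$, and $(-\varphi(s_h^k,a_h^k),1)$ otherwise. The true parameter has $\theta=\sum_{s'\in\cB}m_h(s')$. Here we use~\eqref{eq:par} with $d+1$ in place of $d$ and $\delta=p/(4KH)$.

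The \emph{phased algorithm} does the following at the start of phase $e$, for $h=H,\dots,1$.
\begin{enumerate}
\item Let $\cB_h^e$ consist of $\mathcal X$ and, if $h<H$, all states with no admissible action at step $h+1$.
\item Start a new estimator $(h,e)$ for the set $\cB_h^e$. It uses no old data, and runs until episode $K$.
\item Call $a$ admissible at $(s,h)$ if, for every $e'\le e$, the current confidence set of estimator $(h,e')$ contains a point $(\theta,1)$ with $\ip{\theta}{\varphi(s,a)}=0$.
\end{enumerate}
Admissibility is frozen during the phase. At each state that has an admissible action, every inadmissible action is replaced by a fixed admissible one. On this restricted MDP, the algorithm makes fresh runs of LSVI-UCB~\cite{jin} of lengths $1,2,4,\dots$, each with confidence parameter $\delta$. The phase ends after the first episode with a \emph{leak}, which is a step $h$ at which an admissible action leads into $\cB_h^e$.

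\section{Theoretical Results}

\subsection{Performance Guarantees and a Matching Lower Bound}

\begin{theorem}\label{thm:fail}
\textbf{(Failures)} VIHE stops with probability at most $p$.

(i) If $\sigma=0$, then with probability one the number of failures before it stops is at most
\[
H(N+d)=O\big(dH(d+\log(H\iota/p))\log K\big).
\]
Hence $F\le H(N+d)$ with probability at least $1-p$, and with probability one if a seed is known.

(ii) If $\sigma>0$, then with probability at least $1-p$ the following holds for all $\epsilon>0$. At most $HN+dH\chi(1+4\sigma^2\alpha^2/\epsilon^2)$ episodes contain a step with safety value above $\bar c+\epsilon$.
\end{theorem}

The term $HN$ pays for the unknown supports, and does not depend on the noise. In part (i), the count uses no concentration inequality. So with a seed, unlucky data can harm the regret but cannot break the failure bound.

\begin{theorem}\label{thm:regret}
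\textbf{(Regret)} For every $\sigma\ge0$, with probability at least $1-p$, VIHE has
\[
R\le26\sqrt{dH^3K\beta'\log(1+K^2H^2)}=\tilde O(dH^{3/2}\sqrt K).
\]
\end{theorem}

For the lower bound, a \emph{problem} consists of everything that is known to the learner, including a seed. An \emph{instance} of it is a choice of the unknown parameters under which the seed is safe.

\begin{theorem}\label{thm:lower}
\textbf{(A lower bound)} There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $H\ge1$, $K\ge256$, $R_0>0$ and $0<p\le1/64$. Each statement below holds for some problem in which a seed and the safety function are known.

(i) If an algorithm has $\E R\le HK/200$ on every instance, then on some instance
\[
\E F\ge c\,d^2H\log\frac{K}{2d^2H}.
\]

(ii) If an algorithm has $\Pr(R>R_0)\le p$ on every instance, then on some instance
\[
\E F\ge c\,dH\log\frac1p\,\Big\lfloor\log_2\frac{K}{6R_0\log K+dH\log(1/p)}\Big\rfloor .
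\]
\end{theorem}

Part (i) also holds for regret defined without positive parts. Our proof of part (ii) uses them. Together, the three theorems give the minimax rate.

\begin{corollary}\label{cor}
\textbf{(The price of unknown supports)} Let $\sigma=0$, $d\ge4$ and $K\ge\max\{K_0,(dH)^8\}$, where $K_0$ is an absolute constant. Let $1/K\le p\le1/(400H\log K)$. Taking the infimum over algorithms with $\Pr(R>K^{3/4})\le p$ on every instance,
\[
\sup_{\text{problem}}\ \inf_{\text{algorithm}}\ \sup_{\text{instance}}\ \E F=\Theta\big(dH(d+\log(1/p))\log K\big).
\]
If the requirement is $\E R\le K^{3/4}$ instead, the value is $\Theta(dH(d+\log K)\log K)$. VIHE attains both rates.
\end{corollary}

\begin{theorem}\label{thm:linear}
\textbf{(Linear MDPs)} In a linear MDP that has a safe policy, with probability at least $1-p$ the phased algorithm has
\[
F=O\big(d^2H(d+\log(KH/p))\log^2K\big)\qquad\text{and}\qquad R=\tilde O(d^3H^{5/2}\sqrt K).
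\]
\end{theorem}

For $d\ge6$, the instances behind Theorem~\ref{thm:lower}(i) are also linear MDPs. This failure bound is therefore optimal up to a factor $d$ and logarithms.

\subsection{Proof Sketch}

The first two lemmas concern one copy of the estimator, on an arbitrary compact convex set $\Theta\subset\R^d$. Complete proofs are in the appendices.

\textbf{Step-I: A small radius suffices.} Say that the inputs \emph{follow} $\theta^*\in\Theta$ if each $x_k$ is generated as follows. The past determines a finite family $(x_{k,y})_y$ such that $(\ip{\theta}{x_{k,y}})_y$ is a probability vector for every $\theta\in\Theta$. An outcome $y$ is drawn with probability $\ip{\theta^*}{x_{k,y}}$, and $x_k=x_{k,y}$. Let $\Hel^k(\theta,\theta')=\sum_y(\sqrt{\ip{\theta}{x_{k,y}}}-\sqrt{\ip{\theta'}{x_{k,y}}})^2$.

\begin{lemma}\label{lem:cover}
\textbf{(Coverage)} The estimator halves at most $\iota$ times. If its inputs follow $\theta^*$, each of the following holds with probability at least $1-\delta$: (i) $\theta^*\in\Theta^k$ for all $k$; (ii) $\sum_{k\le K}\Hel^k(\theta^*,\hat\theta^k)\le\beta'$.
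\end{lemma}

Between two halvings, the excess loss of $\theta^*$ grows by at most $\beta/2$. Halving keeps these increments from accumulating.

\textbf{Step-II: Solving Difficulty I by counting surprises.}

\begin{lemma}\label{lem:surprise}
\textbf{(Few surprises)} Take any input sequence and any times $0=k_0<k_1<\dots<k_m\le K$. Suppose that for every $i\ge1$, some $\theta_i\in\Theta^{k_{i-1}+1}$ has $\ip{\theta_i}{x_{k_i}}=0$. Then $m\le N$.
\end{lemma}

At a surprise, two plausible parameters disagree completely about the new observation, while they nearly agree about the earlier ones. The relative disagreements form a matrix of rank at most $d$, with unit diagonal and small entries above it. Such a matrix cannot be large. The halvings only rescale its rows and columns, so they cost a constant factor.

\textbf{Step-III: Solving Difficulty II by a volume argument.} In the phased algorithm, $P_h(\cB_h^e|s,a)$ is linear in $\varphi(s,a)$ and increases with $e$. Until it doubles somewhere, an old estimator controls the leaks into the new set. The next lemma limits the number of doublings.

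\begin{lemma}\label{lem:chain}
\textbf{(Few doublings)} Let $\Phi\subset\R^d$ be finite, and let $f_1,\dots,f_m$ be linear functions with $1/K\le f_1\le\dots\le f_m\le1+1/K$ on $\Phi$. Suppose that for each $i<m$, some $z_i\in\Phi$ has $f_{i+1}(z_i)\ge2f_i(z_i)$. Then $m\le1+d\log_2(K+1)$.
\end{lemma}

\section{Conclusion}

Unknown supports rule out perfectly safe learning, but they cost only a polylogarithmic number of failures. For linear mixture MDPs with exact safety feedback, we found this number up to an absolute constant and attained it with the unconstrained regret rate. Two questions remain open. The first is whether linear MDPs need $d^2$ or $d^3$ failures per step. The second is computational. Our algorithms evaluate log-concave integrals and solve convex programs exactly, and we make no claim about their running time.

\appendix

\section{Two Standard Tools}

\begin{lemma}\label{lem:rank}
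Let $G\in\R^{m\times m}$ have rank at most $d$ and entries bounded by $M$ in absolute value. Suppose that $\sum_{j<i}G_{ji}^2\le B$ for all $i$, where $B\ge1$. Then
\[
\sum_{i=1}^m\min\{1,G_{ii}^2\}\le4Bd\log(1+m^2M^2).
\]
\end{lemma}

\begin{proof}
Expand the rows of $G$ in an orthonormal basis of its row space. This gives $G_{ji}=\ip{u_j}{v_i}$ in dimension at most $d$, with $\|v_i\|_2\le1$ and $\|u_j\|_2^2\le mM^2$. Let $\Lambda_i=\mathbf I+\sum_{j<i}u_ju_j^\top$ and $y_i=\|u_i\|_{\Lambda_i^{-1}}^2$. Since $\|v_i\|_{\Lambda_i}^2\le1+B\le2B$, Cauchy--Schwarz gives
\[
\min\{1,G_{ii}^2\}\le2B\min\{1,y_i\}\le4B\log(1+y_i).
\]
Finally, $\prod_i(1+y_i)=\det\Lambda_{m+1}\le(1+m^2M^2)^d$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_K\in[0,1]$ be adapted, with conditional means $\bar Y_k$. Each of the following holds with probability at least $1-\delta$:
\[
\sum_k\bar Y_k\le2\sum_kY_k+2\log\frac1\delta,\qquad \sum_kY_k\le2\sum_k\bar Y_k+\log\frac1\delta .
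\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_k(\bar Y_k/2-Y_k)$ and $\exp\sum_k(Y_k-2\bar Y_k)$ have mean at most one. Apply Markov's inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}

Every loss formed by the estimator is $\ell=-\sum_\tau w_\tau\log\ip{\cdot}{x_\tau}$, with at most $K$ terms and weights $w_\tau\in(0,1]$. It is convex and finite on the relative interior of $\Theta$. It attains its minimum because $e^{-\ell}$ is continuous. Put $\eta=1/(K+1)$. Since each $\ip{\cdot}{x_\tau}$ is nonnegative,
\begin{equation}\label{eq:shrink}
\ell((1-\eta)\theta_0+\eta\theta)\le\ell(\theta_0)+K\log(1+1/K)\le\ell(\theta_0)+1\qquad(\theta_0,\theta\in\Theta).
\end{equation}
Also, for $g\ge0$, $\theta_0\in\Theta$ and $t\in(0,1]$, a change of variables gives
\begin{equation}\label{eq:vol}
\int g\,d\nu\ge t^d\int g((1-t)\theta_0+t\theta)\,d\nu(\theta).
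\end{equation}

\textbf{Three bounds on $I$.} We claim that
\begin{equation}\label{eq:I}
I(\ell)\le d\iota,\qquad I(\ell/2)\ge I(\ell)-d,\qquad I(\ell_k^+)\le I(\ell_k)+2d .
\end{equation}
Let $\theta_0$ minimize $\ell$. By~\eqref{eq:shrink} and~\eqref{eq:vol}, $\int e^{-\bar\ell}d\nu\ge\eta^d/e$. This is the first bound. Convexity gives $\bar\ell((\theta_0+\theta)/2)\le\bar\ell(\theta)/2$, so $\int e^{-\bar\ell}d\nu\ge2^{-d}\int e^{-\bar\ell/2}d\nu$. This gives the second.

For the third, let $g=e^{-\bar\ell_k}\le1$ and $f=\ip{\cdot}{x_k}$, and let $\theta_+$ maximize $gf$. Since $g$ is log-concave and $f\ge0$,
\[
(gf)\Big(\frac{\theta_++\theta}{2}\Big)\ge\sqrt{g(\theta_+)g(\theta)}\,\frac{f(\theta_+)}2\ge\frac12(gf)(\theta_+)\,g(\theta).
\]
By~\eqref{eq:vol}, $I(\ell_k^+)\le I(\ell_k)+(d+1)\log2\le I(\ell_k)+2d$.

By the second bound in~\eqref{eq:I}, each halving raises $I_0$ by at least $d$. By the first, there are at most $\iota$ halvings. They divide the inputs into at most $2\iota$ \emph{epochs}. By the third, $I(\ell_k^+)\le I_0+4d$ throughout each epoch.

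\textbf{Part (i).} Let $\rho_k$ and $\rho_k^+$ be the posterior densities at $\theta^*$, with respect to $\nu$, under $\ell_k$ and $\ell_k^+$. Then $\log\rho_k=I(\ell_k)-\bar\ell_k(\theta^*)$, and likewise for $\rho_k^+$. Bayes' rule gives
\[
\rho_k^+=\rho_k/\xi_k,\qquad \xi_k=\ip{\hat\theta^k}{x_k}\big/\ip{\theta^*}{x_k}.
\]
The conditional mean of $\xi_k$ is at most one, and the epoch of $x_k$ is determined before $x_k$ is drawn. So for each $j$, the running product of the $\xi_k$ in epoch $j$ is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of these products ever exceeds $2\iota/\delta$. On this event, for $k$ in an epoch that starts at $k'$,
\[
\bar\ell_k^+(\theta^*)=\bar\ell_{k'}(\theta^*)+I(\ell_k^+)-I(\ell_{k'})+\sum_{\tau=k'}^k\log\xi_\tau\le\bar\ell_{k'}(\theta^*)+\beta/2 .
\]
If $\bar\ell_{k'}(\theta^*)\le\beta/2$, the excess loss thus stays at most $\beta$ in this epoch, and is at most $\beta/2$ after the halving. Since $\bar\ell_1=0$, part (i) follows by induction.

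\textbf{Part (ii).} A halving lowers $I$ by at most $d$ and does not increase $\bar\ell(\theta^*)$. It therefore lowers the log-density at $\theta^*$ by at most $d$. Since $\rho_1=1$, telescoping gives
\[
-\sum_{k\le K}\log\xi_k\le\log\rho_{K+1}+d\iota\le2d\iota .
\]
Write $D_k=\Hel^k(\theta^*,\hat\theta^k)$. The conditional mean of $\sqrt{\xi_k}$ is $1-D_k/2\le e^{-D_k/2}$. Hence $\prod_k\sqrt{\xi_k}\,e^{D_k/2}$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_kD_k\le-\sum_k\log\xi_k+2\log(1/\delta)\le\beta'. \tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:surprise}}

For $1\le i\le m$, define the slightly enlarged confidence set
\[
C_i=\{\theta\in\Theta:\ \bar\ell_\tau(\theta)\le\beta+1\text{ for all }\tau\le k_{i-1}+1\}.
\]
These sets are compact and decrease with $i$. Let $\theta_i'$ maximize $\ip{\cdot}{x_{k_i}}$ over $C_i$, and let $U_i$ be the maximum. By~\eqref{eq:shrink}, $C_i$ contains $(1-\eta)\theta_i+\eta\Theta$. Therefore
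\begin{equation}\label{eq:U}
U_i\ge\frac1{K+1}\max_{\theta\in\Theta}\ip{\theta}{x_{k_i}}>0 .
\end{equation}
Let $n_i\le\iota$ be the number of halvings made in processing $x_1,\dots,x_{k_{i-1}}$. Define
\[
G_{ji}=2^{(n_j-n_i)/2}\,\frac{\ip{\theta_i'-\theta_i}{x_{k_j}}}{U_j}.
\]
This matrix has rank at most $d$ and unit diagonal. By~\eqref{eq:U}, its entries are at most $2^{\iota/2}(K+1)$ in absolute value.

Fix $i$. Let $\ell=\ell_{k_{i-1}+1}$, with weights $w_\tau$. For $\tau\le k_{i-1}$, put $a_\tau=\ip{\theta_i}{x_\tau}$ and $a_\tau'=\ip{\theta_i'}{x_\tau}$. These numbers are positive, because $\ell$ is finite on $C_i$. Using $-\log(1-y^2)\ge y^2$,
\begin{align*}
2(\beta+1)&\ge\ell(\theta_i)+\ell(\theta_i')-2\ell\Big(\frac{\theta_i+\theta_i'}2\Big)\\
&=\sum_\tau w_\tau\log\frac{(a_\tau+a_\tau')^2}{4a_\tau a_\tau'}\ \ge\ \sum_\tau w_\tau\Big(\frac{a_\tau'-a_\tau}{a_\tau+a_\tau'}\Big)^2 .
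\end{align*}
Keep only the terms $\tau=k_j$ with $j<i$. Since $\theta_i,\theta_i'\in C_i\subseteq C_j$, we have $a_{k_j}+a_{k_j}'\le2U_j$. The input $x_{k_j}$ has been halved at most $n_i-n_j$ times, so $w_{k_j}\ge2^{n_j-n_i}$. It follows that
\[
\sum_{j<i}G_{ji}^2\le8(\beta+1)\le9\beta .
\]
Lemma~\ref{lem:rank} and $m\le K$ now give $m\le36\beta d\log(1+2^\iota K^2(K+1)^2)\le180\beta d\iota$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

\textbf{Optimism.} Let $\mathcal E$ be the event that $\mu_h^*\in\cC_h^k$ and $\gamma_h^*\in\Gamma_h^k$ for all $h$ and $k$. By Lemma~\ref{lem:cover} and the coverage of $\Gamma_h^k$, we have $\Pr(\mathcal E)\ge1-3H\delta$.

Assume $\mathcal E$ and let $\pi$ be safe. We show by backward induction on $h$ that every state $s$ reached by $\pi$ with positive probability at step $h$ satisfies
\[
\pi(s,h)\in\cA_h^k(s)\qquad\text{and}\qquad V_h^k(s)\ge V_h^\pi(s).
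\]
Let $a=\pi(s,h)$. Each $s'$ with $P_h(s'|s,a)>0$ lies in $\cS_{h+1}^k$, by induction or because $h=H$. It also has $\ip{\gamma_h^*}{\phi(s,a,s')}\le\bar c$. So $s'\notin\cB_h^k(s,a)$, and $\mu_h^*$ shows that $a$ is admissible. Then $V_h^k(s)\ge r_h(s,a)+P_hV_{h+1}^k(s,a)\ge V_h^\pi(s)$.

Thus, on $\mathcal E$, VIHE never stops and $V_1^k(s_1)\ge V^*$ for all $k$.

\textbf{Counting failures.} Consider an episode $k$ before stopping, so that $s_1\in\cS_1^k$. Suppose that $s_{h+1}^k\in\cB_h^k(s_h^k,a_h^k)$ for some $h$, and take the first such $h$. Then $s_h^k\in\cS_h^k$, so $a_h^k$ is admissible. By~\eqref{eq:adm}, some $\theta\in\cC_h^k\subseteq\Theta_h^k$ has $\ip{\theta}{\phi_h^k}=0$. The sets $\Theta_h^k$ decrease with $k$, so Lemma~\ref{lem:surprise} allows this at most $N$ times for each $h$. This accounts for at most $HN$ episodes.

In every other episode, each step $h$ has some $\gamma\in\Gamma_h^k$ with $\ip{\gamma}{\phi_h^k}\le\bar c$.

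If $\sigma=0$ and such a step violates~\eqref{eq:con}, then $\gamma_h^*-\gamma$ is orthogonal to $\phi_h^1,\dots,\phi_h^{k-1}$ but not to $\phi_h^k$. So $\phi_h^k$ lies outside their span. This happens at most $d$ times for each $h$, which proves (i).

If $\sigma>0$ and the safety value at such a step exceeds $\bar c+\epsilon$, then on $\mathcal E$,
\[
\epsilon<\ip{\gamma_h^*-\gamma}{\phi_h^k}\le2\sigma\alpha\|\phi_h^k\|_{(\Lambda_h^k)^{-1}} .
\]
So $\log\det\Lambda_h^k$ increases by at least $\log(1+\epsilon^2/(4\sigma^2\alpha^2))\ge(1+4\sigma^2\alpha^2/\epsilon^2)^{-1}$. Its total increase is at most $d\chi$, which proves (ii). \hfill$\square$

\section{Proof of Theorem~\ref{thm:regret}}

Let $\E_k$ denote expectation given the history before episode $k$. Let $v_h^k$ be the variance of $V_{h+1}^k$ under $P_h(\cdot|s_h^k,a_h^k)$, and put
\[
b_h^k=\max_{\theta\in\cC_h^k}\big|(P_\theta-P_h)V_{h+1}^k(s_h^k,a_h^k)\big|,\qquad
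z_h^k=4v_h^k+2Hb_h^k+1,\qquad \omega_h^k=\frac{(b_h^k)^2}{z_h^k}.
\]
Since $b_h^k\le H$, we have $\omega_h^k\in[0,1]$. Set $\omega_h^k=0$ after stopping. We work on the event $\mathcal E$ of Appendix~\ref{app:fail}.

\textbf{The sum of the $\omega_h^k$.} Fix $h$, an episode $j$ and $\theta\in\cC_h^j$, and evaluate all kernels at $(s_h^j,a_h^j)$. Let $y=|(P_\theta-P_h)V_{h+1}^j|\le b_h^j$ and $D=\Hel_h^j(\theta,\mu_h^*)$. With $g=\sqrt{P_\theta}-\sqrt{P_h}$, we have $P_\theta-P_h=2\sqrt{P_h}\,g+g^2$. Apply this identity to the centered function $V_{h+1}^j-P_hV_{h+1}^j$. Cauchy--Schwarz gives $y\le2(v_h^jD)^{1/2}+HD$. Multiplying by $y$ and using $2y(v_h^jD)^{1/2}\le y^2/2+2v_h^jD$, we obtain
\begin{equation}\label{eq:mv}
y^2\le(4v_h^j+2Hy)D\le z_h^j\,\Hel_h^j(\theta,\mu_h^*).
\end{equation}
Let $\theta_k$ attain the maximum in $b_h^k$, and set
\[
G_{jk}=(P_{\theta_k}-P_h)V_{h+1}^j(s_h^j,a_h^j)\big/(z_h^j)^{1/2}.
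\]
Column $k$ is a linear function of $\theta_k-\mu_h^*$, so $G$ has rank at most $d$. Also $|G_{jk}|\le H$ and $G_{kk}^2=\omega_h^k$. For $j<k$ we have $\theta_k\in\cC_h^j$. By~\eqref{eq:mv} and~\eqref{eq:C},
\[
\sum_{j<k}G_{jk}^2\le\sum_{j<k}\big(2\Hel_h^j(\theta_k,\hat\theta_h^j)+2\Hel_h^j(\mu_h^*,\hat\theta_h^j)\big)\le4\beta' .
\]
Let $\lambda=\log(1+K^2H^2)\ge1$. Lemma~\ref{lem:rank} gives $\sum_k\omega_h^k\le16d\beta'\lambda$. Put $W_k=\E_k\sum_h\omega_h^k$. By Lemma~\ref{lem:conc}, outside a further event of probability $H\delta$,
\begin{equation}\label{eq:W}
\sum_kW_k\le33Hd\beta'\lambda .
\end{equation}

\textbf{The regret of one episode.} The condition $\mu_h^*\in\cC_h^k$ is determined before episode $k$. Under it, \eqref{eq:Q} gives
\begin{equation}\label{eq:bell}
0\le V_h^k(s_h^k)-r_h(s_h^k,a_h^k)-P_hV_{h+1}^k(s_h^k,a_h^k)\le b_h^k
\end{equation}
on every trajectory of that episode. Let $B_k=\E_k\sum_hb_h^k$ and $\Delta_k=(V^*-V_1^{\pi^k}(s_1))_+$. Summing~\eqref{eq:bell} over $h$ and using optimism gives $\Delta_k\le\min\{H,B_k\}$. Since $V_{H+1}^k=0$, shifting an index and using~\eqref{eq:bell} again gives
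\[
\E_k\sum_hv_h^k\le\E_k\sum_h\Big[V_h^k(s_h^k)^2-\big(P_hV_{h+1}^k(s_h^k,a_h^k)\big)^2\Big]\le2H(H+B_k).
\]
By Cauchy--Schwarz,
\[
B_k^2\le W_k\,\E_k\sum_hz_h^k\le W_k(9H^2+10HB_k).
\]
The function $y\mapsto y^2/(9H^2+10Hy)$ is increasing for $y\ge0$, so $\Delta_k^2\le19H^2W_k$. Hence $R\le H\sqrt{19K\sum_kW_k}$, and~\eqref{eq:W} gives the claim. The total exceptional probability is at most $4H\delta=p$. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

Both constructions have a state $\mathsf{crash}$. Each pair $(s,a)$ leads to $\mathsf{crash}$ with probability $\ip{\mu_h^*}{\psi(s,a)}$, and otherwise to one known state $s^+$. Let $e_1,\dots,e_d$ be the standard basis. The first coordinate of $\mu_h^*$ is one, and the last coordinates of $\mu_h^*$ and $\psi$ are zero. Set
\[
\phi(s,a,\mathsf{crash})=\psi(s,a)+e_d,\qquad \phi(s,a,s^+)=e_1-\psi(s,a),\qquad \gamma_h^*=e_d,\qquad \bar c=1/2,
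\]
with all other features zero. This is a linear mixture MDP whose violations are exactly the crashes. All parameters below satisfy the norm bound with $L=2$. An action $\mathsf{idle}$ has reward zero and $\psi=0$, and always playing it is the seed.

The other actions are indexed by a finite net of a cube, and the hard instances have their parameters $\vartheta$ in that net. We may also run an algorithm with $\vartheta$ outside the net. If rounding $\vartheta$ changes each crash probability by at most $\varepsilon$, it changes the law of the whole interaction by at most $KH\varepsilon$ in total variation. We fix the net in advance, so that this error is as small as needed below.

\subsection{Part (i)}

As in derivative-free quadratic optimization~\cite{shamir}, the learner has to locate the minimum of a quadratic. We apply the van Trees inequality~\cite{gill} at every scale.

Let $n=d-3\ge d/4$ and $\mathcal Q=[-n^{-1/2},n^{-1/2}]^n$. The states are $s_1=\mathsf{ok}$ and $\mathsf{crash}$, and $s^+=\mathsf{ok}$ always. In either state, an action $x$ in the net of $\mathcal Q$ has reward one and crash probability
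\[
q_h(x)=\frac{\|x-\vartheta_h\|_2^2}{8H}\le\frac1{2H},\qquad\vartheta_h\in\mathcal Q .
\]
This is linear in $\mu_h^*=(1,\vartheta_h,\|\vartheta_h\|_2^2,0)$. For $d\ge6$ it is also a linear MDP as in Section~\ref{sec:alg}, with $\varphi(s,x)=(1,\|x\|_2^2,x,1)/2$ and $\varphi(s,\mathsf{idle})=e_1/2$.

If all $\vartheta_h$ lie in the net, then $V^*=H$ and $\E R$ is the expected number of idle steps. By rounding, this number is at most $HK/100$ for all $\vartheta\in\mathcal Q^H$.

Draw $\vartheta_h=\sum_{j\ge1}2^{-j}Z_{h,j}$, where all coordinates of all $Z_{h,j}\in\mathcal Q$ are independent with density $\sqrt n\cos^2(\pi\sqrt n\,z/2)$. This density has Fisher information $\pi^2n$. Under this prior, at least $H/2$ steps $h$ are idle in at most $K/50$ episodes in expectation. Fix such an $h$ and an integer $t\in[Hn^2,K/2]$. Let $A_t$ be the event that a $t$-th non-idle action is played at step $h$, and call this action $X_t$. By Markov's inequality, $\Pr(A_t^c)\le1/25$.

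Choose $j\ge1$ with $Hn^2/(4t)\le4^{-j}\le Hn^2/t$, and write $Z=Z_{h,j}$. Condition on all other $Z_{h',j'}$, on the learner's internal randomness and on any observation noise. Let $Y$ be the history up to the choice of $X_t$, or the whole history on $A_t^c$. On $A_t$, let $\hat Z$ be the projection onto $\mathcal Q$ of
\[
2^j\Big(X_t-\sum_{l\ne j}2^{-l}Z_{h,l}\Big).
\]
On $A_t^c$, let $\hat Z=0$. Then $\hat Z$ is a function of $Y$.

The history $Y$ takes finitely many values. The joint density $\varrho(z,y)$ of $(Z,Y)$ is the prior density times a polynomial in $z$, and it vanishes on the boundary of $\mathcal Q$. Integration by parts gives $\sum_y\int\ip{\hat Z(y)-z}{\nabla_z\varrho}\,dz=n$. By Cauchy--Schwarz,
\[
n^2\le\E\|\hat Z-Z\|_2^2\cdot\E\|\nabla_z\log\varrho\|_2^2 .
\]
The score $\nabla_z\log\varrho$ is a sum of orthogonal terms. The prior contributes second moment $\pi^2n^2$. Each of the at most $t$ observed non-idle outcomes at step $h$ contributes a martingale difference. Almost surely its crash probability $q$ is positive, and its conditional second moment is
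\[
4^{-j}\frac{\|\nabla_\vartheta q\|_2^2}{q(1-q)}=\frac{4^{-j}}{2H(1-q)}\le\frac{4^{-j}}H .
\]
Hence $\E\|\hat Z-Z\|_2^2\ge1/(\pi^2+1)\ge1/11$. We now remove the conditioning.

The squared error is at most one on $A_t^c$, and at most $4^j\|X_t-\vartheta_h\|_2^2$ on $A_t$. Therefore
\[
\E[\mathbf 1_{A_t}\,q_h(X_t)]\ge\frac{4^{-j}}{8H}\Big(\frac1{11}-\frac1{25}\Big)\ge\frac{n^2}{640\,t}.
\]
Summing over $t$ and the chosen steps $h$, the expected number of crashes is at least $\frac{Hn^2}{1280}\log\frac K{2Hn^2}$. After the first crash of an episode, at most $1/2$ further crashes are expected in it. So $\E F$ is at least two thirds of the expected number of crashes. Some $\vartheta$ does at least as badly as the prior average, and rounding it to the net proves (i).

\subsection{Part (ii)}

Let $m=\lfloor(d-2)/2\rfloor\ge d/5$ and $M=mH$. The states are $s_1=\mathsf{wait}$, $\mathsf{ok}$ and $\mathsf{crash}$. In $\mathsf{wait}$, the idle action stays in $\mathsf{wait}$. The other actions are pairs $(i,x)$, with $1\le i\le m$ and $x$ in a net of $[0,1]$ containing both endpoints. Played in $\mathsf{wait}$ at step $h$, this action has reward
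\[
r(x)=\max\{0,\ 1+\log x/\log K\}.
\]
It crashes with probability $(x-\vartheta_{h,i})^2/2$, and otherwise leads to $\mathsf{ok}$. The other two states lead to $\mathsf{ok}$ with reward zero. The model is linear in $\mu_h^*=(1,\vartheta_{h,1},\vartheta_{h,1}^2,\dots,\vartheta_{h,m},\vartheta_{h,m}^2,0,\dots,0)$.

A deterministic policy either waits throughout, or \emph{tries} one value $x$ in one of the $M$ blocks $(h,i)$. We bound $\E F$ on the null instance $\vartheta=0$, whose law is denoted by $\Pr_0$.

\textbf{Information in one try.} Let $\kl$ be the Bernoulli relative entropy. For $0<u\le1/2$ and $x\in[0,1]$, we claim that
\begin{equation}\label{eq:kl}
\frac1u\int_u^{2u}\kl\Big(\frac{x^2}2,\frac{(x-w)^2}2\Big)\,dw\le64u^2 .
\end{equation}
Write $a=x^2/2$ and $b=(x-w)^2/2\le1/2$. If $x\ge4u$, then $b\ge x^2/8$ and $|a-b|\le wx$. Thus $\kl(a,b)\le(a-b)^2/(b(1-b))\le16w^2\le64u^2$. If $x<4u$, then
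\[
\kl(a,b)\le a\log(a/b)+2b\le x^2\log\frac{x}{|x-w|}+9u^2 .
\]
The average of $\log(1/|x-w|)$ over an interval of length $u$ is largest when the interval is centered at $x$, where it equals $\log(2e/u)$. So the left side of~\eqref{eq:kl} is at most $(16\log(8e)+9)u^2\le64u^2$.

\textbf{Failures in one time window.} Let $T$ be a power of two with $6R_0\log K+dH\log(1/p)\le T\le K$. Define $u>0$ by
\[
u^2=\frac{M\log(1/p)}{256\,T}.
\]
The assumptions give $2/K\le u\le1/2$. Let $E$ be the event that, in at least $T/4$ episodes of $(T/2,T]$, the learner waits throughout or tries some $x\le u/2$.

Under $\Pr_0$, some block is tried at most $T/M$ times in expectation during the first $T$ episodes. Let $\Pr_w$ be the law when the parameter of this block is changed to $w$. If $w\ge u$ lies in the net, then $V^*\ge r(u)$. On $E$ the regret is then at least
\[
\frac T4\big(r(u)-r(u/2)\big)=\frac{T\log2}{4\log K}>R_0,
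\]
so $\Pr_w(E)\le p$. Rounding upward shows that $\Pr_w(E)\le2p$ for every $w\in[u,2u]$.

By the chain rule and~\eqref{eq:kl}, there is a $w\in[u,2u]$ for which the relative entropy $\mathrm{KL}(\Pr_0\|\Pr_w)$ over the first $T$ episodes is at most $64u^2T/M=\frac14\log(1/p)$. Data processing gives
\[
{\Pr}_0(E)\log\frac1{2p}-\log2\le\frac14\log\frac1p .
\]
Since $p\le1/64$, we get $\Pr_0(E)\le1/2$.

Outside $E$, at least $T/4$ episodes of the window try some $x>u/2$. Under the null instance, each such try crashes with probability at least $u^2/8$. The expected number of failures in $(T/2,T]$ is therefore at least $Tu^2/64=2^{-14}M\log(1/p)$. The windows for different $T$ are disjoint, and summing over them proves (ii). \hfill$\square$

\subsection{The Corollary}

Since $K\ge(dH)^8$ and $p\ge1/K$, the bound in Theorem~\ref{thm:regret} is $O(K^{11/16}\log K)$. It is at most $K^{3/4}-H$ when $K_0$ is large enough. In the stated range of $p$, we have $\log(H\iota/p)=O(\log(1/p))$. So Theorem~\ref{thm:fail}(i) gives the upper bound.

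Conversely, $\Pr(R>K^{3/4})\le p$ implies $\E R\le K^{3/4}+pHK\le HK/200$. Both parts of Theorem~\ref{thm:lower} then apply, with $R_0=K^{3/4}$, and in each the last factor is $\Omega(\log K)$. The larger of the two bounds is at least half their sum.

For the requirement $\E R\le K^{3/4}$, run VIHE with $p=1/K$. For the lower bound, use part (i), and use part (ii) with $R_0=K^{7/8}$ and $p=K^{-1/8}$, as Markov's inequality permits. \hfill$\square$

\section{Proof of Lemma~\ref{lem:chain}}

Let $C$ be the cone generated by $\Phi$. We use its characteristic function (see~\cite{guler})
\[
Z(f)=\int_Ce^{-f(x)}\,dx,
\]
with Lebesgue measure on the span of $\Phi$. Each $f_i$ is positive on $\Phi$, so $0<Z(f_i)<\infty$.

Fix $i<m$. The cone is closed, is preserved by adding $z_i$, and satisfies $f_i\ge0$. Hence every line parallel to $z_i$ that meets $C$ does so in a half-line $\{x_0+tz_i:t\ge0\}$. On this half-line,
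\[
\int_0^\infty e^{-f_{i+1}(x_0+tz_i)}dt=\frac{e^{-f_{i+1}(x_0)}}{f_{i+1}(z_i)}\le\frac{e^{-f_i(x_0)}}{2f_i(z_i)}=\frac12\int_0^\infty e^{-f_i(x_0+tz_i)}dt .
\]
By Fubini's theorem, $Z(f_{i+1})\le Z(f_i)/2$. On the other hand, $f_m\le(K+1)f_1$ on $C$, so rescaling gives $Z(f_m)\ge(K+1)^{-d}Z(f_1)$. Thus $2^{m-1}\le(K+1)^d$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:linear}}

\textbf{Safe policies stay admissible.} Confidence sets shrink and estimators are never removed. Hence the admissible sets decrease with $e$, and the sets $\cB_h^e$ increase. Each estimator's target set is fixed before it receives any data. Applying Lemma~\ref{lem:cover}(i) conditionally on the history at its creation, all estimators retain their true parameters with probability at least $1-KH\delta$.

On this event, let $\pi$ be safe and let $s$ be reached by $\pi$ with positive probability at step $h$. We claim that $\pi(s,h)$ is admissible in every phase. By safety and backward induction on $h$, no possible successor lies in any $\cB_h^{e'}$. So the true parameter of every estimator $(h,e')$ satisfies $\ip{\theta}{\varphi(s,\pi(s,h))}=0$, which proves the claim.

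It follows that every restricted MDP has optimal value at least $V^*$, and that $s_1$ always has an admissible action. In a failed episode of phase $e$, the first step $h$ with $s_{h+1}^k\in\cB_h^e$ is therefore a leak. It suffices to count leaks.

\textbf{Counting leaks.} Fix $h$ and let $f^e(s,a)=P_h(\cB_h^e|s,a)+1/K$. This is linear in $\varphi(s,a)$, because the constant $1=P_h(\cS|s,a)$ is. Call phase $1$ an \emph{anchor}. Call a later phase $e$ an anchor if $f^e>2f^{e'}$ at some $(s,a)$, where $e'$ is the previous anchor. By Lemma~\ref{lem:chain}, there are at most $J=1+d\log_2(K+1)$ anchors.

Let episode $k$ lie in phase $e$, and let $e'\le e$ be the latest anchor. Let $Y_k$ indicate a leak at step $h$. Let $Y_k'\le Y_k$ indicate such a leak with $s_{h+1}^k\in\cB_h^{e'}$. Since $f^e\le2f^{e'}$, their means given the history up to $a_h^k$ satisfy
\begin{equation}\label{eq:anchor}
\bar Y_k\le2\bar Y_k'+1/K .
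\end{equation}
Fix an anchor $e'$, and let $k_1<k_2<\cdots$ be the episodes with latest anchor $e'$ and $Y_k'=1$. At each $k_i$, estimator $(h,e')$ receives an input $(\varphi,0)$. By admissibility, some point of its confidence set at the start of that phase is orthogonal to this input. For $i>1$, that phase started after episode $k_{i-1}$, because a leak ends a phase. So Lemma~\ref{lem:surprise} applies, with time counted from the estimator's creation, and there are at most $N$ such episodes.

Thus $\sum_kY_k'\le JN$. By~\eqref{eq:anchor} and the two parts of Lemma~\ref{lem:conc}, with probability at least $1-2\delta$,
\[
\sum_kY_k\le8JN+9\log(1/\delta)+2 .
\]
Summing over $h$ proves the bound on $F$. It also shows that the number of phases is $E=\tilde O(d^3H)$.

\textbf{Regret.} Once the step index is included in the state, each restricted MDP is a linear MDP with the normalization of Section~\ref{sec:alg}. By~\cite[Theorem 3.1]{jin}, a run of LSVI-UCB for $n$ episodes in such an MDP has regret $O(\sqrt{d^3H^4n}\,\log(2dHn/\delta))$ with probability at least $1-\delta$.

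The regret of an episode in the restricted MDP is nonnegative, and is at least its contribution to $R$. A run that is cut short therefore obeys the bound for its full length. Since the lengths double, a phase of $n_e$ episodes contributes $\tilde O(\sqrt{d^3H^4n_e})$. By Cauchy--Schwarz,
\[
R=\tilde O\big(\sqrt{d^3H^4KE}\big)=\tilde O(d^3H^{5/2}\sqrt K).
\]
There are at most $K$ runs, so the total exceptional probability is at most $(KH+2H+K)\delta\le p$. \hfill$\square$

\end{document}
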